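# How Many Demonstrators Does Efficient Imitation Need? A Threshold for Circuit Policies with State-Dependent Expertise

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation datasets are often gathered from many people, in the belief that a diverse crowd teaches more than a few prolific demonstrators. We make this belief precise in the expertise model of Beliaev et al. (2022). We take the $d$ latent skills to be the wires of an unknown Boolean circuit that computes the optimal policy. Statistically, one competent demonstrator is enough. Computationally, the worst case takes about one demonstrator per skill.

Assuming one-way functions, there are such policies that no polynomial-time learner predicts better than a coin flip from $d^{1-\gamma}$ demonstrators, for any fixed $\gamma>0$. This holds even if the learner knows their aptitudes and chooses their states. From $d$ demonstrators, every such policy can be learned offline in polynomial time. This requires Gaussian aptitudes with a small enough inverse-polynomial spread, and an action known never to be optimal. Larger spreads can be handled with more demonstrators acting on a common state distribution.

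Under the same cryptographic assumption, we also show that $d^{1-\gamma}$ exact linear ratings of each demonstrator cannot replace their identity. Finally, a long enough horizon can make offline learning hard for a crowd of any fixed polynomial size.

## 1. Introduction

Imitation learning builds a policy from recorded behavior, without a reward signal. The recordings usually come from several people, each reliable in some situations and careless in others. Whoever collects such a dataset must decide how many people to recruit and whether to record who did what.

Beliaev et al. (2022) argued that this record is useful supervision. Their method, ILEED, describes each state by the skills it calls for and each demonstrator by an aptitude for every skill. It fits both embeddings together with the policy. Their recovery guarantee assumes that the state embedding is known, and it concerns the minimizer of a population loss. It leaves open what identities contribute when the embedding is unknown, and how many demonstrators are needed.

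Consistency cannot settle these questions when the optimal policy is deterministic. In their discrete model, the optimal action is then the most likely action of every demonstrator. Exhaustive search recovers the policy from one person's data, with no identities at all. The difficulty is finding the policy efficiently.

*Our key insight is that each demonstrator's mistakes are one fixed measurement of the computation behind the optimal action.* A chess player who tends to overlook pins reveals, by blundering, which positions contain a pin. More games by that player sharpen the same measurement, while a second player adds a new one. We show that enough measurements make any computation learnable, and that somewhat fewer can leave it unpredictable.

We work with ILEED's discrete model. The state embedding consists of the $d$ wires of a circuit for the optimal policy, and the circuit is unknown and may have any depth. Our contributions are as follows.

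- **Small crowds do not suffice.** If one-way functions exist, efficient learning can fail completely with $d^{1-\gamma}$ demonstrators whose aptitudes are polynomially bounded and independent of the policy. Under subexponential security, it can fail with $d/\operatorname{polylog} d$ demonstrators (Theorem 3.1).
- **This bound is nearly tight.** With Gaussian aptitudes of small spread and a known never-optimal action, $d$ demonstrators suffice offline under arbitrary dynamics (Theorem 3.2). Given a common state distribution, a larger crowd also handles larger spreads (Proposition 3.4).
- **Identities and shared states both matter.** Under one-way functions, an unlimited anonymous crowd does not suffice, even with $d^{1-\gamma}$ fixed linear ratings per decision (Corollary 3.5). Neither does an identified crowd of polynomial size, if the environment has time to separate its members (Theorem 3.6).

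## 2. Related Work

**Learning from Heterogeneous Demonstrators.** Models of annotator reliability go back to Dawid and Skene (1979), and ILEED builds on the multidimensional model of Welinder et al. (2010). Other imitation methods use quality rankings as supervision (Brown et al., 2019). Schur (2026) uses demonstrator diversity to identify latent actions. Sriraman et al. (2026) separate offline from on-policy learning with a noisy expert in sample complexity. Our separations concern running time, on problems whose sample complexity is polynomial.

**Supervision of Intermediate Steps.** Circuits are cryptographically hard to learn from their outputs (Valiant, 1984; Goldreich et al., 1986). They become learnable when intermediate concepts are labeled (Rivest and Sloan, 1994), and Joshi et al. (2026) study reasoning traces from several teachers.

The closest positive result to ours is by Daniely (2026). He learns circuits of any depth when every example carries a full list of auxiliary labels, which may be random majorities of the wires in each layer. Boix-Adserà (2024) extracts decision trees from an accessible representation that encodes their intermediate values linearly. Our learner sees one noisy action per state and cannot evaluate any such representation.

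**Leakage-Resilient Cryptography.** Classical hardness results do not apply here, because our data depend on the internal wires of the circuit. Tree-based pseudorandom functions can tolerate non-adaptive leakage at every evaluation (Dodis and Pietrzak, 2010; Faust et al., 2012). Their security loss is exponential in the number of bits leaked per step.

We instead follow the idea of leaving true entropy at one hidden input, due to Braverman et al. (2011) and developed from symmetric primitives by Quach et al. (2021). We implement it with a variant of the distributed point function of Boyle et al. (2016). The additional step is to show that measurements of all the wires, over all other inputs, reduce to one short string.

## 3. The Number of Demonstrators

This section defines the model and states the results. All proofs are in Appendix A.

### 3.1 Problem Setup

**Skills.** The state embedding is $f(s)=(f_1(s),\dots,f_d(s))\in\{\pm1\}^d$. Its first $n$ coordinates are known features of the state. Each later coordinate is an unknown Boolean function of two earlier ones.

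The optimal policy $\pi^\star$ is deterministic. Each action $a\in\mathcal A$ has an output wire $f_{o(a)}$ that equals $1$ exactly when $\pi^\star(s)=a$. We assume $2\le|\mathcal A|\le d$ and call $\pi^\star$ a *policy with $d$ skills*. Every efficiently computable deterministic policy over polynomially many actions has such a description with polynomial $d$.

**Demonstrator Model.** Demonstrator $i$ has aptitudes $\omega_i\in\mathbb R^d$ and acts according to

$$
\pi_i(a\mid s)=\rho_i(s)\,\mathbf 1\{a=\pi^\star(s)\}+\frac{1-\rho_i(s)}{|\mathcal A|},
\qquad
\rho_i(s)=\sigma\big(b+\langle f(s),\omega_i\rangle\big). \tag{1}
$$

Here $\sigma$ is the sigmoid and $b>0$ is a fixed baseline, on which constants may depend. This is ILEED's discrete model with a constant coordinate added to the embedding.

In a *Gaussian crowd of spread* $\theta\in(0,1]$, we have $\omega_i=\theta z_i/\sqrt d$ for independent $z_i\sim\mathcal N(0,I_d)$. At each state, the logit then has standard deviation $\theta$ across the crowd.

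**Dataset.** The learner knows $d$, $b$ and $\theta$. In the *offline* setting, it receives independent episodes of length $H$ from each of $m$ demonstrators, labeled by demonstrator. It does not know the circuit, the aptitudes or the dynamics.

The *crowd's state distribution* is the law of the state at a uniform step of a uniform demonstrator's episode. The error of a policy $\hat\pi$ under a distribution $\mathcal D$ is $\Pr_{s\sim\mathcal D}[\hat\pi(s)\ne\pi^\star(s)]$. A learner is *efficient* if it and its output policy run in time $\operatorname{poly}(d)$.

The statistical problem is easy. Suppose that all expertise levels are at least $1/4$. A policy with error $\varepsilon$ then agrees with the pooled actions less often than $\pi^\star$ does, by at least $\varepsilon/4$. There are $2^{O(d\log d)}$ circuits, so maximizing agreement on $O(d\log d/\varepsilon^2)$ independent decisions suffices, even when $m=1$.

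### 3.2 Small Crowds Do Not Suffice

All cryptographic assumptions are against circuits. A pseudorandom generator with seed length $\kappa$ is *subexponentially secure* if, for some $\delta\in(0,1)$, circuits of size $2^{\kappa^\delta}$ distinguish it from uniform with advantage at most $2^{-\kappa^\delta}$.

**Theorem 3.1.** *Assume that one-way functions exist, and fix $\gamma\in(0,1)$ and $\mathcal A$. For all large $d$, there is a distribution over policies with $d$ skills, defined on $\{0,1\}^n$ and using two of the actions, with the following property.*

*Take $m\le d^{1-\gamma}$ demonstrators with any $\operatorname{poly}(d)$-bounded aptitudes, chosen independently of the policy. Every efficient learner has expected error at least $\frac12-o(1)$ under the uniform distribution. This holds even if it is told the aptitudes and may query every demonstrator, and $\pi^\star$ itself, at states of its choice.*

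*If subexponentially secure generators exist, the same conclusion holds for $m\le d/\log^C d$, for some constant $C$.*

The hard policy reads the state one bit at a time and updates many secret registers. In the proof, we modify the secrets undetectably so that the registers forget a long random string as soon as the input departs from the test state. Only $O(n)$ partial computations then depend on this string. Each demonstrator measures each of them once, however much data that demonstrator supplies. A small crowd therefore leaves part of the string undetermined, and with it the test action.

### 3.3 Learning the Optimal Policy and the State Embedding

With $d$ demonstrators, no circuit can hide in this way.

**Theorem 3.2.** *There is a constant $C$ for which the following holds. Let $\pi^\star$ be any policy with $d$ skills that never takes some known action $\bot$. Consider any environment of horizon $H$ and a Gaussian crowd of $m=d$ demonstrators with spread $\theta\le(\varepsilon/d)^C/H$. An offline learner running in time $\operatorname{poly}(d,H,1/\varepsilon,1/\theta)$ achieves, with probability at least $0.9$, error at most $\varepsilon$ under the crowd's state distribution.*

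Theorem 3.1 applies to these same Gaussian crowds, already with $H=1$ and three actions. Under subexponential security, the required crowd size in this setting therefore lies between $d/\operatorname{polylog}d$ and $d$.

The error bound also controls behavior over whole episodes. Suppose that the state distribution of $\pi^\star$ is at most $K$ times the crowd's. Coupling the two policies until they first disagree shows that the learned policy reproduces an optimal episode with probability at least $1-KH\varepsilon$. Each demonstrator, by contrast, errs at a constant fraction of steps.

The theorem rests on a procedure that learns the embedding. It uses only averages of a vector $\phi(s)$ that describes how the whole crowd would behave at $s$.

**Lemma 3.3.** *Let $\phi$ map states into the unit ball of a Hilbert space, and let $B\ge\sqrt n$. Suppose that:*

1. *for every $k$ there is $c_k$ with $\|c_k\|\le B$ and $f_k(s)=\langle c_k,\phi(s)\rangle$ for all $s$;*
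2. *every $\phi(s)$ is within $c\varepsilon/B^{10}$ of a fixed subspace $V$ of dimension at most $r$, where $c>0$ is an absolute constant.*

*Suppose that an oracle estimates $\mathbb E_{\mathcal D}[q]$ and $\mathbb E_{\mathcal D}[q\phi]$ for any requested function $|q|\le1$, to a suitable accuracy $\eta=1/\operatorname{poly}(B,r,1/\varepsilon)$. Then an algorithm that knows neither the $c_k$ nor $V$ uses $\operatorname{poly}(B,r,1/\varepsilon)$ queries and vector operations, and outputs an efficiently computable map $\hat f$ into a Euclidean unit ball. For every $k$, some $w_k$ with $\|w_k\|\le2B$ satisfies*

$$\mathbb E_{\mathcal D}\big(f_k-\langle w_k,\hat f\rangle\big)^2\le\varepsilon .$$

The algorithm improves a predictor of $\phi$ until its residual is nearly uncorrelated with all quartic polynomials in the prediction. This is a form of low-degree multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Each gate agrees with a quartic polynomial that is flat at Boolean points and so shrinks small errors, as in Buhrman et al. (2007). Outlier removal (Blum et al., 1998; Dunagan and Vempala, 2004) turns average error bounds into pointwise ones. Together, these prevent the error from growing with depth.

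The small spread and the action $\bot$ can both be dropped if the crowd is larger and acts on a common state distribution.

**Proposition 3.4.** *Let $\pi^\star$ be any policy with $d$ skills, and let $\mathcal D$ be any distribution. Suppose that each member of a Gaussian crowd of spread $\theta\le1$ acts at two independent states drawn from $\mathcal D$. Error $\varepsilon$ is achievable with probability $0.9$, with time and number of demonstrators at most*

$$
\Big(\frac{d}{\varepsilon\theta}\Big)^{O(1)}d^{\,O(L^2)},\qquad L=1+\frac{\log(d/\varepsilon)}{\log(2/\theta)} .
$$

For inverse-polynomial $\varepsilon$, this bound is polynomial when $\theta=d^{-\alpha}$ for any fixed $\alpha>0$. It is quasi-polynomial when $\theta=1$.

### 3.4 Ratings and Long Horizons

A dataset might record each author's skill ratings in place of their identity. This can lose everything that Proposition 3.4 gains.

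**Corollary 3.5.** *Under the assumptions of Theorem 3.1, let $A$ have $m$ orthonormal rows and be independent of the policy. Suppose that every decision comes from a fresh member of a Gaussian crowd, together with that member's ratings $A\omega$. The conclusion of Theorem 3.1 still holds.*

Beliaev et al. point out that imitation differs from crowdsourced labeling because demonstrators reach different states. Our last result shows that this difference can destroy the benefit of a large crowd. In particular, Theorem 3.2 needs some bound on the horizon.

**Theorem 3.6.** *Assume that one-way functions exist, and let $\mathcal A=\{0,1,\bot\}$. Fix a polynomial crowd size $m(d)$ and an inverse-polynomial spread $\theta(d)$. There are a distribution over policies with $d$ skills that never take $\bot$, and environments of horizon $H=\operatorname{poly}(md/\theta)$, on which every efficient offline learner for the Gaussian crowd has expected error at least $\frac14-o(1)$ under the crowd's state distribution. The dynamics may depend on the policy and the crowd.*

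Take $m=d$ and $\theta=(\varepsilon/d)^C$. The same instances become easy if each demonstrator can be asked to act at states sampled from the pooled episodes, since this is Theorem 3.2 with $H=1$.

## 4. Discussion

**Summary.** For circuit policies in the ILEED model, the number of identified demonstrators is a computational resource. In the setting of Theorem 3.2, one demonstrator per skill makes every policy efficiently learnable without knowing the embedding. Under standard cryptographic assumptions, a somewhat smaller crowd can fail, and no polynomial amount of extra data from that crowd repairs the failure.

**Limitations and Future Work.** The positive results require a deterministic optimal policy and an embedding that contains every wire. Their exponents are large, and they concern our algorithm rather than gradient training of the ILEED objective. The lower bounds concern worst-case policies, and natural tasks may need far fewer demonstrators.

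The two bounds nearly match only for small spread. At constant spread, we do not know whether a nearly linear crowd suffices, or whether the quasi-polynomial time in Proposition 3.4 can be made polynomial.

## Appendix A. Proofs

### A.1 The Hard Policies

We identify bits with $\pm1$ wire values. *Negligible* means smaller than every inverse polynomial in $d$.

One-way functions imply pseudorandom generators of any polynomial stretch (Håstad et al., 1999). Fix such a generator

$$\Gamma=(\Gamma_0,\Gamma_1):\{0,1\}^\kappa\to\{0,1\}^{\kappa+1}\times\{0,1\}^{\kappa+1}.$$

Let $n=2\kappa$ and $W=7nm_0\kappa$, where $m_0$ is chosen below.

A *register* is a pair $R=(x,t)\in\{0,1\}^\kappa\times\{0,1\}$. A *key* consists of a register $R_0$ and words $w_{\ell,e}\in\{0,1\}^{\kappa+1}$ for $1\le\ell\le n$ and $e\in\{0,1\}$. On input $s\in\{0,1\}^n$, the key determines

$$
R_\ell=(x_\ell,t_\ell)=\Gamma_{s_\ell}(x_{\ell-1})\oplus t_{\ell-1}\,w_{\ell,s_\ell}. \tag{2}
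$$

Draw $W$ independent uniform keys and a uniform $p\in\{0,1\}^W$. The policy is

$$\pi^\star(s)=\bigoplus_{j=1}^W p_j\,t^{(j)}_n(s).$$

Its circuit consists of the inputs and $n+1$ blocks:

- Block $\ell\le n$ computes the $W$ registers $R_\ell$ from the registers $R_{\ell-1}$, the bit $s_\ell$ and the words of level $\ell$. Block $1$ also holds the initial registers.
- Block $n+1$ computes the output wires from the final registers and $p$.

Keys and $p$ enter as constant gates, so the wiring is fixed. The circuit has at most $m_0\kappa^{c_0}$ wires, where $c_0$ depends only on $\Gamma$ and $\mathcal A$. Set $m_0=\lfloor d/\kappa^{c_0}\rfloor$ and pad the circuit to $d$ wires with constants.

Under one-way functions, take $\kappa=\lfloor d^{\gamma/c_0}\rfloor$. Under subexponential security, take $\kappa=\lceil(\log_2d)^{2/\delta}\rceil$. In both cases, the crowd sizes in Theorem 3.1 are at most $m_0$. Also, $2^{-\kappa}$ is negligible, and so is the advantage of any $\operatorname{poly}(d)$-size circuit against $\Gamma$.

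**Lemma A.1** (after Boyle et al., 2016). *Given $s^*$, one can efficiently sample words $w$ and two initial registers $R_0^0,R_0^1$ such that:*

1. *each key $(R_0^\beta,w)$, taken alone, is computationally indistinguishable from a uniform key, even given $s^*$;*
2. *if $s$ first differs from $s^*$ at position $\ell$, both keys give the same register $R_\ell$ on input $s$;*
3. *on input $s^*$, the two keys give opposite bits $t_n$.*

*Proof.* Choose independent uniform $x_0^0,x_0^1,t_0^0$, and put $t_0^1=1\oplus t_0^0$. Run both registers along $s^*$. At level $\ell$, let $e=s^*_\ell$, draw a uniform $\xi_\ell\in\{0,1\}^\kappa$, and set

$$
w_{\ell,1-e}=\Gamma_{1-e}(x^0_{\ell-1})\oplus\Gamma_{1-e}(x^1_{\ell-1}),\qquad
w_{\ell,e}=\Gamma_{e}(x^0_{\ell-1})\oplus\Gamma_{e}(x^1_{\ell-1})\oplus(\xi_\ell,1).
$$

Inductively $t^0_{\ell-1}\ne t^1_{\ell-1}$, so exactly one of the two computations adds the word in (2). The registers therefore coincide after reading $1-e$, and differ by $(\xi_\ell,1)$ after reading $e$. This proves (2) and (3) of the lemma.

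For the first claim, fix $\beta$ and use $n$ hybrids. The invariant before level $\ell$ is that $R_0^\beta$, the earlier words and $x_{\ell-1}^{1-\beta}$ are jointly uniform. It holds for $\ell=1$.

The rest of the sampling uses $x_{\ell-1}^{1-\beta}$ only through its image under $\Gamma$. We may therefore replace that image by a uniform string. The two words of level $\ell$ then become uniform and independent of $\xi_\ell$ and the earlier part of the key. Since $x_\ell^\beta$ is a function of the key so far, $x_\ell^{1-\beta}=x_\ell^\beta\oplus\xi_\ell$ is uniform and independent of that key. This restores the invariant, and after level $n$ the key is uniform. ∎

**Planted keys.** Apply Lemma A.1 independently $W$ times with the same $s^*$. Draw a uniform $\beta\in\{0,1\}^W$, and in copy $j$ use the initial register with index $\beta_j$. By a hybrid argument, these *planted* keys are indistinguishable from uniform keys given $s^*$.

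Let $Y$ consist of $s^*$, all the words, and both initial registers of every copy. Then $Y$, $\beta$ and $p$ are independent.

For $\ell\le n$, let $F_{\ell,e}$ be the vector of wire values in block $\ell$ on inputs that begin with $s_1^*\cdots s^*_{\ell-1}e$. These $2n$ *path vectors* are functions of $(Y,\beta)$. Lemma A.1 gives two facts.

- **(P1)** Suppose that $s$ first differs from $s^*$ at position $\ell$. Then block $j$ of $f(s)$ equals $F_{j,s_j}$ for each $j\le\ell$. All other wires, including the outputs, are functions of $(Y,p,s)$.
- **(P2)** The action $\pi^\star(s^*)$ equals $p\cdot\beta$ plus a function of $(Y,p)$, modulo $2$.

**Lemma A.2.** *Consider a $\operatorname{poly}(d)$-size experiment that takes the keys, $p$ and $s^*$, and produces a guess for $\pi^\star(s^*)$. Let $\Lambda$ be a string of $W-\kappa$ bits determined by $(Y,\beta)$. Suppose that, with planted keys, the guess agrees, except with negligible probability, with a function of $(Y,p,\Lambda)$ and independent randomness. This function need not be efficient.*

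*Then, with uniform keys, the guess is correct with probability at most $\frac12$ plus a negligible term. The same holds if $Y$ is enlarged while remaining independent of $(\beta,p)$.*

*Proof.* By indistinguishability, it suffices to consider planted keys. Given $(Y,\Lambda)$, the string $\beta$ is uniform on some set $T$, and $p$ is uniform and independent of $\beta$. Orthogonality of parities gives

$$\mathbb E_p\Big(\mathbb E_{\beta\in T}(-1)^{p\cdot\beta}\Big)^2=\frac1{|T|}.$$

For each $Y$, at most $2^{W-\kappa}$ such sets partition $\{0,1\}^W$. Hence $\mathbb E[1/|T|]\le2^{-\kappa}$, and the expected absolute bias of $p\cdot\beta$ given $(Y,p,\Lambda)$ is at most $2^{-\kappa/2}$. Now apply (P2). ∎

In the applications below, real numbers in the experiment are computed to $\operatorname{poly}(d)$ bits, which has a negligible effect.

### A.2 The Lower Bounds

**Proof of Theorem 3.1.** Fix the aptitudes. The experiment runs the learner and then evaluates its output at a uniform $s^*$.

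With uniform keys, the learner queries $s^*$ with probability at most $\operatorname{poly}(d)2^{-n}$. This event is efficiently recognizable, so it also has negligible probability with planted keys.

For every $i,\ell,e$, let $\Lambda$ record the inner product of $F_{\ell,e}$ with the part of $\omega_i$ on block $\ell$, rounded to a multiple of $2^{-\kappa}$. There are at most $2nm_0$ such numbers. For large $d$, each has magnitude at most $2^\kappa$ and fits in $3\kappa$ bits. The total length is at most $6nm_0\kappa\le W-\kappa$.

By (P1), the triple $(Y,p,\Lambda)$ determines $\pi^\star(s)$ for every $s\ne s^*$. It also determines each $\langle f(s),\omega_i\rangle$ to within $n2^{-\kappa}$. By (1), every response at $s\ne s^*$ can be simulated to within total variation $n2^{-\kappa}$.

There are polynomially many responses, so the actual and simulated runs can be coupled to agree except with negligible probability. Lemma A.2 completes the proof. ∎

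**Proof of Corollary 3.5.** Define $\Lambda$ as above, with the rows of $A$ in place of the aptitudes. It determines $v=Af(s)$ up to negligible error for all $s\ne s^*$.

The law of the ratings $A\omega$ does not depend on the policy. Given the ratings, $\langle f(s),\omega\rangle$ is Gaussian with mean $\langle v,A\omega\rangle$ and variance $\theta^2(1-\|v\|^2/d)$. A negligible error in $v$ changes the mean negligibly in expectation, and it also changes the standard deviation negligibly. Each rated decision can therefore be simulated as before. ∎

**Proof of Theorem 3.6.** Use the policies of Section A.1 with $\gamma=1/2$, so that $m_0\ge2$. Let $s^0=0^n$. For $i\le m$, let *region $i$* consist of the strings whose first $\kappa$ bits are a $1$ followed by the binary expansion of $i$. States also carry a clock and a counter, which the circuit does not read.

*The environment.* For the first $H/2$ steps, the features equal $s^0$ and the counter records how often $\bot$ is played. The environment then selects the index $i$ for which $(1-\rho_i(s^0))/3$ is closest to the observed frequency. It clears the counter and draws the remaining states uniformly from region $i$.

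The variables $\langle f(s^0),\omega_i\rangle/\theta$ are independent standard Gaussians. With probability $1-o(1)$, they have magnitude at most $2\sqrt{\log(md)}$ and pairwise gaps at least $1/(m^2d)$. Since $\sigma'(t)\ge e^{-|t|}/4$, the values $\rho_i(s^0)$ then have gaps at least $\theta/\operatorname{poly}(md)$.

By Hoeffding's inequality, some $H=\operatorname{poly}(md/\theta)$ sends each demonstrator to their own region except with probability $2^{-d}$ per episode. At a total cost of $o(1)$, we may assume that this always happens.

*The simulation.* Draw $i^*$ uniformly and $s^*$ uniformly from region $i^*$. The data contain $s^*$ with negligible probability. Add $\omega_{i^*}$ to $Y$. Define $\Lambda$ as in the proof of Theorem 3.1, using the two vectors $\omega_{i^*}$ and $f(s^0)$. Blocks $1,\dots,n$ do not involve $p$, so $\Lambda$ is a function of $(Y,\beta)$. The inner products with $f(s^0)$ are integers and are recorded exactly.

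Demonstrator $i^*$ is simulated as before. For $i\ne i^*$, the logits on region $i$ and at $s^0$ form a Gaussian process, and these processes are independent across $i$. Their law is determined by the inner products $\langle f(s),f(s')\rangle$. We check that $(Y,p,\Lambda)$ determines these inner products.

- Two states in region $i$ first differ from $s^*$ at the same position $\ell$. Their blocks up to $\ell$ are identical, so each contributes its length. Their other wires are known by (P1).
- For a state in region $i$ paired with $s^0$, the contributions of blocks up to $\ell$ are recorded in $\Lambda$. The other wires of both states are known, because $s^0$ differs from $s^*$ at the first position.
- Finally, $\langle f(s^0),f(s^0)\rangle=d$.

The optimal actions at these states are also known by (P1). Thus the whole dataset can be simulated from $(Y,p,\Lambda)$.

Lemma A.2 gives error at least $\frac12-o(1)$ on the second half of an episode. Those steps carry half of the crowd's state distribution. ∎

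### A.3 Learning the Embedding

We count real arithmetic operations. The algorithms use standard matrix computations, and the tests allow inverse-polynomial slack, so polynomially many bits of precision suffice. Throughout, $\varepsilon\in(0,1)$.

**Proof of Lemma 3.3.** All expectations are under $\mathcal D$. Set

$$
B_4=9B^4,\qquad \mu=\frac{10^{-7}}{B_4^2},\qquad \xi=\frac{\mu\varepsilon}{200B^2},\qquad r_4=(1+n+r)^4,\qquad \lambda=\Big(\frac{\xi}{r_4}\Big)^2,\qquad \tau=\frac{\lambda}{50BB_4}.
$$

Choose $c$ so that $\xi=c\varepsilon/B^{10}$.

The algorithm maintains a finite-dimensional subspace $U$ and a predictor $x(s)$ in its unit ball. It starts with $U=\{0\}$ and $x=0$. Writing $x$ in an orthonormal basis of $U$, define

$$
\hat f(s)=\frac1{\sqrt3}\Big(1,\ \frac{(f_1(s),\dots,f_n(s))}{\sqrt n},\ x(s)\Big),\qquad \psi(s)=\hat f(s)^{\otimes4}.
$$

Both vectors have norm at most $1$. For a set $G$ of states, write $\|q\|_G^2=\mathbb E[\mathbf 1_Gq^2]$. Each round consists of Steps 1 and 2.

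*Step 1: removing outliers.* Let $G_0$ contain all states, and put $C_j=\mathbb E[\mathbf 1_{G_j}\psi\psi^\top]+\lambda I$. Obtain a symmetric estimate $\hat C_j$ within $\lambda/10$ in operator norm, so that $0.9C_j\preceq\hat C_j\preceq1.1C_j$. Set

$$G_{j+1}=\{s\in G_j:\ \psi(s)^\top\hat C_j^{-1}\psi(s)\le\mu/\lambda\}.$$

Return $G=G_{j+1}$ as soon as $\hat C_{j+1}\succeq\hat C_j/2$.

We always have $\lambda I\preceq C_{j+1}\preceq C_j$. If the stopping test fails, the quadratic form in some direction falls to at most $0.62$ times its value, and so does the determinant. Hence there are $O(\dim\psi\cdot\log(1/\lambda))$ iterations.

At termination $\hat C_j\preceq2.2C_{j+1}$. By Cauchy–Schwarz, every $w$ satisfies

$$
\sup_{s\in G}\langle w,\psi(s)\rangle^2\le3\mu\Big(\frac{\|\langle w,\psi\rangle\|_G^2}{\lambda}+\|w\|^2\Big). \tag{3}
$$

A state removed at iteration $j$ has $\psi^\top C_j^{-1}\psi\ge\mu/(2\lambda)$. Therefore

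$$
\frac{\mu}{2\lambda}\Pr[G_j\setminus G_{j+1}]\le\operatorname{tr}\big(C_j^{-1}(C_j-C_{j+1})\big)\le\log\det C_j-\log\det C_{j+1}.
$$

Summing over $j$ gives

$$
\Pr[G^c]\le\frac{2\lambda}{\mu}\log\det(C_0/\lambda). \tag{4}
$$

*Step 2: improving the predictor.* Let $P_U$ be the projection onto $U$, and define

$$M=\mathbb E[\mathbf 1_G(\phi-x)\psi^\top],\qquad N=\mathbb E[P_U(\phi-x)x^\top].$$

Estimate $M$ to within $\tau$ in operator norm and $N$ to within $\tau$ in nuclear norm. Then proceed as follows.

- If $\|\hat M\|>2\tau$, take its top unit singular vectors $u,w$. Put $h(s)=\mathbf 1_G(s)\langle w,\psi(s)\rangle u$, and add $u$ to $U$.
- Otherwise, if $\|\hat N\|_*>2\tau$, take $Q:U\to U$ with $\|Q\|\le1$ and $\operatorname{tr}(Q^\top\hat N)=\|\hat N\|_*$. Put $h(s)=Qx(s)$.
- Otherwise, stop and output $\hat f$.

In the first two cases, $\|h(s)\|\le1$ and $\mathbb E\langle\phi-x,h\rangle\ge\tau$. Replace $x(s)$ by the projection of $x(s)+\tau h(s)$ onto the unit ball, and begin a new round.

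Since $\phi(s)$ lies in the unit ball, each update decreases $\mathbb E\|\phi-x\|^2$ by at least $\tau^2$. There are thus at most $\tau^{-2}$ updates, and $\dim U\le\tau^{-2}$. All the estimates need polynomially many queries of inverse-polynomial accuracy. The predictor is evaluated by replaying the updates. At termination,

$$\|M\|\le3\tau,\qquad\|N\|_*\le3\tau. \tag{5}$$

From now on, $x$ and $G$ are those of the final round.

*Step 3: few states are removed.* Let $P$ be the projection onto $U\cap V^\perp$. Then $\|P\phi(s)\|\le\xi$. Also, (5) gives $|\mathbb E\langle\phi-x,Px\rangle|\le3\tau$. Hence

$$\mathbb E\|Px\|^2\le\xi+3\tau\le4\xi.$$

The vectors $x-Px$ lie in a subspace of dimension at most $r$. Replacing $x$ by $x-Px$ therefore projects $\hat f$ orthogonally to a vector $\hat f'$ in a subspace $E$ of dimension at most $1+n+r$. The squared distance from $\psi$ to $E^{\otimes4}$ is

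$$\|\hat f\|^8-\|\hat f'\|^8\le4\big(\|\hat f\|^2-\|\hat f'\|^2\big)\le2\|Px\|^2.$$

It follows that the eigenvalues of $\mathbb E[\psi\psi^\top]$ after the largest $r_4$ sum to at most $8\xi$. Every eigenvalue is at most $1$. Apply $\log(1+t)\le\sqrt t$ to the largest $r_4$ eigenvalues and $\log(1+t)\le t$ to the rest. Then (4) gives

$$
\Pr[G^c]\le\frac{2\big(r_4\sqrt\lambda+8\xi\big)}{\mu}=\frac{18\xi}{\mu}\le\frac{\varepsilon}{10B^2}. \tag{6}
$$

*Step 4: every wire is accurate on $G$.* Put $v_k=f_k$ for $k\le n$ and $v_k=\langle c_k,x\rangle$ for $k>n$. Let $e_k=f_k-v_k$.

Each $v_k$, and the constant $1$, is a linear form in $\hat f$ of norm at most $\sqrt3B$. A monomial of degree at most four in the $v_k$ is therefore $\langle w,\psi\rangle$ with $\|w\|\le B_4$. We prove by induction on $k$ that

$$\sup_G|e_k|\le0.01\qquad\text{and}\qquad\|e_k\|_G^2\le\lambda. \tag{7}$$

This is trivial for $k\le n$. Otherwise, $f_k=g(f_i,f_j)$ with $i,j<k$. Write $g(y,z)=g_0+g_1y+g_2z+g_3yz$. Since $g$ is Boolean, $\sum_t|g_t|\le2$, and both $|g_1|+|g_3|$ and $|g_2|+|g_3|$ are at most $1$. Define

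$$
\tilde g(y,z)=g_0+g_1\frac{3y-y^3}{2}+g_2\frac{3z-z^3}{2}+g_3\frac{yz(4-y^2-z^2)}{2}.
$$

On $\{\pm1\}^2$, this polynomial equals $g$ and has zero gradient. Its coefficients have absolute sum at most $6$. On $[-1.01,1.01]^2$, the diagonal entries of its Hessian are at most $3.1$ in magnitude and the off-diagonal entries are at most $2$.

Let $\tilde v=\tilde g(v_i,v_j)$. Taylor's theorem gives $|f_k-\tilde v|\le3(e_i^2+e_j^2)$ on $G$. By the induction hypothesis,

$$\sup_G|f_k-\tilde v|\le0.0006,\qquad\|f_k-\tilde v\|_G\le0.06\sqrt\lambda.$$

The function $q=\tilde v-v_k$ equals $\langle w,\psi\rangle$ for some $\|w\|\le7B_4$. By (5),

$$\big|\mathbb E[\mathbf 1_Ge_kq]\big|=|\langle c_k,Mw\rangle|\le21\tau BB_4=0.42\lambda.$$

Since $e_k-q=f_k-\tilde v$, we obtain

$$\|e_k\|_G^2+\|q\|_G^2=\|f_k-\tilde v\|_G^2+2\,\mathbb E[\mathbf 1_Ge_kq]\le0.0036\lambda+0.84\lambda\le\lambda.$$

This proves the second part of (7). Next, (3) gives

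$$\sup_Gq^2\le3\mu(1+49B_4^2)\le0.004^2.$$

Thus $\sup_G|e_k|\le0.004+0.0006\le0.01$, which completes the induction.

Finally, $|e_k|\le2B$ everywhere. By (6) and (7), $\mathbb E e_k^2\le\lambda+0.4\varepsilon\le\varepsilon$. ∎

The next lemma turns the learned embedding into a policy.

**Lemma A.3.** *Suppose that $\hat f$ satisfies the conclusion of Lemma 3.3 with accuracy $\varepsilon_0=(\varepsilon/(12|\mathcal A|^2))^2$. Suppose that we can sample $s\sim\mathcal D$ together with an action distributed as in (1), for some expertise function $\bar\rho(s)\ge1/4$. Then a policy of error at most $\varepsilon$ can be found in polynomial time, with probability $0.99$.*

*Proof.* Fix an action $a_0$, let $o=o(a_0)$, and put $y=\mathbf 1\{a=a_0\}-1/|\mathcal A|$. The function $\bar y(s)=\mathbb E[y\mid s]$ has sign $f_o(s)$ and magnitude between $1/(4|\mathcal A|)$ and $1$.

Use the convex loss $-yv+(|v|-1)_+$. At a given state, the expected excess loss of a prediction $v$ over the prediction $f_o$ is

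$$|\bar y|(1-f_ov)+(|v|-1)_+ .$$

This lies between $|\bar y|\,\mathbf 1\{f_ov\le0\}$ and $2|v-f_o|$.

Some predictor $v=\langle w,\hat f\rangle$ with $\|w\|\le2B$ therefore has excess loss at most $2\sqrt{\varepsilon_0}$. The loss is $2$-Lipschitz in $w$, so projected stochastic gradient descent finds one with excess loss at most $3\sqrt{\varepsilon_0}$, with high probability. Its sign differs from $f_o$ with probability at most $12|\mathcal A|\sqrt{\varepsilon_0}$.

Fit such a predictor for each action, and play the action with the largest score. A union bound over actions gives error at most $\varepsilon$. ∎

### A.4 The Upper Bounds

**Proof of Theorem 3.2.** Let $Z$ be the $d\times d$ matrix with rows $z_i$. By Markov's inequality, $\|Z\|_F\le10d$ with probability at least $0.99$.

The norm of row $k$ of $Z^{-1}$ is the reciprocal of the distance from column $k$ of $Z$ to the span of the other columns. This distance is distributed as $|\mathcal N(0,1)|$. With probability at least $0.99$, every row of $Z^{-1}$ therefore has norm at most $100d$. Assume that both events hold.

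Set $\phi(s)=Zf(s)/(10d^{3/2})$. This map takes values in the unit ball of $\mathbb R^d$. It satisfies the hypotheses of Lemma 3.3 with $B=1000d^{5/2}$ and $V=\mathbb R^d$. Moreover,

$$\langle f(s),\omega_i\rangle=10\theta d\,\phi_i(s).$$

It remains to implement the oracle for the crowd's state distribution $\mathcal D$. Scalar queries are answered by sampling from $\mathcal D$. For vector queries, take a uniform step $(s,a)$ from a fresh episode of demonstrator $i$, and set

$$y=\frac{1-\sigma(b)-|\mathcal A|\,\mathbf 1\{a=\bot\}}{10\theta d\,\sigma'(b)}.$$

By (1) and Taylor's theorem,

$$\mathbb E[y\mid s]=\frac{\rho_i(s)-\sigma(b)}{10\theta d\,\sigma'(b)}=\phi_i(s)+O(\theta d).$$

At every state, the action distributions of any two demonstrators are within total variation $5\theta d$. Coupling their episodes shows that the law of $s$ is within $5H\theta d$ of $\mathcal D$. Hence, for $|q|\le1$,

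$$\mathbb E[y\,q(s)]=\mathbb E_{\mathcal D}[q\phi_i]+O(H\theta d).$$

Over all $d$ coordinates, the bias has norm $O(H\theta d^{3/2})$. Lemma 3.3, applied with accuracy $\varepsilon_0$, needs a tolerance $\eta=(\varepsilon/d)^{O(1)}$ that does not depend on $\theta$ or $H$. For large enough $C$, the bias is at most $\eta/2$.

Since $|y|=O(1/\theta)$, Hoeffding's inequality shows that $\operatorname{poly}(d,1/\varepsilon,1/\theta)$ fresh episodes answer all the queries with probability $0.99$.

Finally, $10\theta d\le1$ for large $C$, so every expertise level is at least $\sigma(-1)>1/4$. Lemma A.3 applies to the pooled data. ∎

**Proof of Proposition 3.4.** We work in $\mathcal H=L^2(\mathcal N(0,I_d))$. Fix an action $a_0$, let $o=o(a_0)$, and define

$$
\chi(s)=\mathbf 1\{\pi^\star(s)=a_0\}-\frac1{|\mathcal A|},\qquad
\rho_z(s)=\sigma\Big(b+\frac{\theta\langle z,f(s)\rangle}{\sqrt d}\Big),\qquad
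\phi(s)=\big(z\mapsto\chi(s)\rho_z(s)\big).
$$

Then $\|\phi(s)\|\le1$. For $y=\mathbf 1\{a=a_0\}-1/|\mathcal A|$, we have $\mathbb E[y\mid s,z]=\phi(s)(z)$.

*The wires are linear in $\phi$.* Let $\bar\sigma_j=\mathbb E\,\sigma^{(j)}(b+\theta X)$, where $X\sim\mathcal N(0,1)$. Clearly $\bar\sigma_1>0$. The function $\sigma''$ is odd and negative on $(0,\infty)$, and $b>0$, so $\bar\sigma_2<0$. By continuity, both constants are bounded away from zero for $\theta\in[0,1]$.

For every $s$, the variable $\langle z,f(s)\rangle/\sqrt d$ is a standard Gaussian. Gaussian integration by parts therefore gives

$$
\mathbb E_z[z_k\rho_z(s)]=\frac{\theta\bar\sigma_1}{\sqrt d}f_k(s),\qquad
\mathbb E_z[(z_oz_k-\delta_{ok})\rho_z(s)]=\frac{\theta^2\bar\sigma_2}{d}f_o(s)f_k(s).
$$

Write $1/\chi=\alpha_0+\alpha_1f_o$, where $|\alpha_0|+|\alpha_1|\le|\mathcal A|$. The function

$$c_k(z)=\frac{\alpha_0\sqrt d}{\theta\bar\sigma_1}\,z_k+\frac{\alpha_1d}{\theta^2\bar\sigma_2}\,(z_oz_k-\delta_{ok})$$

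satisfies $\langle c_k,\phi\rangle=\chi\,(\alpha_0+\alpha_1f_o)f_k=f_k$. So the first hypothesis of Lemma 3.3 holds with $B=O(d^2/\theta^2)$.

*The map $\phi$ is nearly low-dimensional.* On the strip $|\operatorname{Im}t|\le\pi/2$, the sigmoid is analytic and bounded by $1$. By Cauchy's estimate, the $\ell$th derivative of $t\mapsto\sigma(b+\theta t)$ is at most $\theta^\ell\ell!$ in magnitude. The orthonormal Hermite coefficients $h_j$ of this function therefore satisfy

$$\sum_{j\ge\ell}h_j^2\,\frac{j!}{(j-\ell)!}\le\theta^{2\ell}(\ell!)^2 .$$

For $j>5\ell^2$, we have $j!/(j-\ell)!\ge(4\ell^2)^\ell$. Hence $\sum_{j>5\ell^2}h_j^2\le(\theta/2)^{2\ell}$.

Every $\phi(s)$ is thus within $(\theta/2)^\ell$ of the space of polynomials in $z$ of degree at most $5\ell^2$. For some $\ell=O(L)$, this distance is at most $c\varepsilon_0/B^{10}$. So the second hypothesis holds with $r=d^{O(L^2)}$.

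*Two decisions implement the oracle.* As in Kong et al. (2020), we multiply two observations from the same source. For decisions $(s,y)$ and $(s',y')$ by one demonstrator,

$$\mathbb E[y\,q(s)\,y'q'(s')]=\big\langle\mathbb E[q\phi],\mathbb E[q'\phi]\big\rangle.$$

Let $J$ be the query bound of Lemma 3.3, and stop the algorithm if it exceeds this bound. Let $K$ be the Gram matrix of the vectors $\mathbb E[q_j\phi]$ that it requests. As each query arrives, use fresh demonstrators to estimate the new row and column of $K$, symmetrically and to entrywise accuracy $\eta^2/(3J)$.

Let $\tilde K$ be this estimate plus $(2\eta^2/3)I$. Then $\tilde K$ is positive definite, and $\|\tilde K-K\|\le\eta^2$. Answer query $j$ with row $j$ of the lower triangular Cholesky factor of $\tilde K$. This row depends only on the first $j$ queries.

Positive semidefinite matrices satisfy $\|\tilde K^{1/2}-K^{1/2}\|\le\|\tilde K-K\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1). Corresponding columns of the two square roots are therefore within $\eta$ of each other. The columns of $\tilde K^{1/2}$ have the same Gram matrix as our answers, and those of $K^{1/2}$ have the same Gram matrix as the true vectors.

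Consequently, there is a linear isometry from $\mathbb R^J$ into $\mathcal H\oplus\mathbb R^J$ under which every answer is within $\eta$ of the truth. The proof of Lemma 3.3 is deterministic once the answers are accurate, so it applies with this isometry chosen after the run.

By Hoeffding's inequality, $\operatorname{poly}(J,1/\eta)$ demonstrators make all the estimates, including the scalar ones, accurate with probability $0.99$. The pooled expertise is $\mathbb E\,\sigma(b+\theta X)\ge1/2$, so Lemma A.3 yields the policy. The total cost is $\operatorname{poly}(B,r,1/\varepsilon_0)$, which is the stated bound. ∎
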